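\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Erfc}{Erfc}

\begin{document}

\begin{frontmatter}

\title{Wald's Identities Explain the Inconsistency of Time-Averaged Drift Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drift diffusion models describe a decision as the first passage of noisy evidence through a boundary. When the drift changes during a trial, they are often fitted with the time-averaged drift approximation (TADA), which inserts the trial's mean drift into a constant-drift likelihood. Liu, Fengler, Frank and Harrison studied a Brownian motion whose drift $\mu$ is switched off at time $T$ and which is absorbed at level $b$. They proved that, for every real $\mu$, the TADA estimator converges to a limit strictly above both $\mu$ and $b/T$. Their proof evaluates truncated inverse Gaussian integrals and compares them using a bound on Mills' ratio. In this work, we prove the same theorem from one pathwise inequality: when $\mu>b/T$, the only difficult case, the TADA score dominates a stopped Brownian motion, whose mean is zero. The argument needs neither the distribution of the passage time nor any special function.
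\end{abstract}

\end{frontmatter}

\section{Introduction}

\textbf{Drift diffusion models (DDMs)} account for choices and response times through a single latent process of evidence accumulation \citep{ratcliff1978,ratcliff2008}. In the basic model the evidence follows
\begin{equation*}
\diff X(t)=\mu\diff t+\sigma\diff W(t),
\end{equation*}
with $W$ a standard Brownian motion, and a response is made at the first time $\tau$ at which $X$ reaches a boundary. Inference rests on the \textbf{first passage time density (FPTD)}. This density is cheap to evaluate for a constant drift \citep{navarro2009}, whereas a time-varying drift generally calls for numerical methods \citep{liu2025}. It is therefore tempting to replace a time-varying drift by its average.

\citet{liu2026} showed that this shortcut is statistically inconsistent. Their main result, Theorem~4.2 of that paper,\footnote{Numbering and comparisons refer to the arXiv version of \citet{liu2026}.} says that in a model with one boundary and one change of drift, the estimator converges to a value that is too large, whatever the true drift is. Their proof, the only one we know of, goes through the explicit law of $\tau$.

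In this paper, we prove the full theorem without computing that law. We compare the score of the approximate likelihood with the driving Brownian motion, path by path, and then apply optional stopping. Optional stopping is a classical tool for these models. The closest use is by \citet[Sections~4.1--4.2]{srivastava2017}, who stop the same two martingales as we do, also at the earlier of the decision time and the switching time, to compute choice probabilities and mean decision times in a two-stage DDM. Our contribution is the pathwise comparison \eqref{eqn: key}, which lets this tool determine the sign of the asymptotic bias.

\section{Attentional Drift Diffusion Models}

In the \textbf{attentional drift diffusion model (aDDM)} of \citet{krajbich2010}, the drift changes each time the participant's gaze moves between the options. \citet{liu2026} analyze a version with a single boundary and a single shift of gaze. Given known constants $b,T>0$ and an unknown $\mu\in\mathbb{R}$, it is defined by
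\begin{equation}\label{eqn: model}
X(t)=\mu\min\{t,T\}+W(t),\qquad \tau\triangleq\inf\{t>0:X(t)=b\}.
\end{equation}
Since $X$ is continuous and $X(0)=0$, we have $\tau>0$ and $X(t)<b$ for $t<\tau$. After time $T$ the process is a driftless Brownian motion, which visits every level, so $\tau<\infty$ almost surely.

\section{Time-averaged Drift Approximation}

The \textbf{time-averaged drift approximation (TADA)}, in the form proposed by \citet{lombardi2021}, treats each trial as though its drift had been constant and equal to its average over $[0,\tau]$. For the model \eqref{eqn: model}, write
\begin{equation*}
S\triangleq\min\{\tau,T\}\in(0,T],\qquad q\triangleq\frac{S}{\tau}\in(0,1]
\end{equation*}
for the time during which the drift acts and the fraction of the trial that this represents. At a candidate value $m$ of the parameter, the average drift is $mq$. TADA substitutes this into the constant-drift FPTD, so its ``likelihood'' for one trial is, by definition,
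\begin{equation}\label{eqn: tada}
f_{\mathrm{TADA}}(\tau;m)\triangleq\frac{b}{\sqrt{2\pi\tau^3}}\,e^{-\frac{(b-mq\tau)^2}{2\tau}}
=\frac{b}{\sqrt{2\pi\tau^3}}\,e^{-\frac{(b-mS)^2}{2\tau}}.
\end{equation}
The corresponding \textbf{score}, the derivative of $\log f_{\mathrm{TADA}}$ in $m$, is $q(b-mS)$.

\section{Mathematical Analysis}

This section shows that the TADA score has positive mean at the true parameter, so that the estimator settles above it.

\subsection{Preliminaries}

We use the Brownian form of the identities of \citet{wald1944}.

\begin{theorem}\label{thm: wald}
Let $S$ be a stopping time of $W$ with $0\le S\le T$, and let $\lambda\in\mathbb{R}$. Then
\begin{equation*}
\E[W(S)]=0\qquad\text{and}\qquad \E\big[e^{\lambda W(S)-\lambda^2S/2}\big]=1.
\end{equation*}
\end{theorem}

Both are textbook cases of optional stopping at a bounded time (see Chapter~1 of \citealp{karatzas1991}), and the short standard proof is recalled in \ref{sec: appendix}. They apply to $S=\min\{\tau,T\}$ because $\tau$ is the hitting time of a closed set by a continuous adapted process.

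\subsection{Inconsistency of the TADA Estimator}

Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau$, with corresponding values $S_i$ and $q_i$. The estimator $\widehat{\mu}_n^{\mathrm{TADA}}$ is the value of $m$ that maximizes $\prod_{i=1}^n f_{\mathrm{TADA}}(\tau_i;m)$. By \eqref{eqn: tada}, it minimizes the strictly convex quadratic $\sum_{i=1}^n(b-mS_i)^2/\tau_i$. Hence
\begin{equation}\label{eqn: limit}
\widehat{\mu}_n^{\mathrm{TADA}}=\frac{b\sum_{i=1}^n q_i}{\sum_{i=1}^n q_iS_i}
\xrightarrow{\text{a.s.}}\widetilde{\mu}\triangleq\frac{b\,\E[q]}{\E[qS]},
\end{equation}
by the strong law of large numbers for the bounded positive variables $q$ and $qS$. Since $q=\mathbbm{1}_{\tau\le T}+\frac{T}{\tau}\mathbbm{1}_{\tau>T}$, this is the limit in Eq.~(19) of \citet{liu2026}.

\begin{theorem}[\citealp{liu2026}]\label{thm: main}
Let $b,T>0$ and $\mu\in\mathbb{R}$. Then $\widetilde{\mu}>\max\{\mu,b/T\}$.
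\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm: main}]
We have $S\le T$, with strict inequality on the event $\{X(T)>b\}$, which has positive probability because $X(T)$ is Gaussian. Thus $\E[qS]<T\,\E[q]$, that is, $\widetilde{\mu}>b/T$.

It remains to prove $\widetilde{\mu}>\mu$ when $\mu>b/T$. In this case we claim that
\begin{equation}\label{eqn: key}
q(b-\mu S)\ge W(S),\qquad\text{with strict inequality if }\tau>T.
\end{equation}
If $\tau\le T$, then $q=1$ and $b=X(S)=\mu S+W(S)$, so equality holds. If $\tau>T$, then $S=T$, $q<1$ and $X(T)<b$. Since $b-\mu T$ is negative,
\begin{equation*}
q(b-\mu T)>b-\mu T>X(T)-\mu T=W(T),
\end{equation*}
which proves the claim.

The event $\{\tau>T\}$ has positive probability. Otherwise $X(S)=b$ almost surely, and Theorem~\ref{thm: wald} with $\lambda=-2\mu$ would give $1=\E[e^{-2\mu X(S)}]=e^{-2\mu b}<1$. Taking expectations in \eqref{eqn: key} therefore yields
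\begin{equation*}
(\widetilde{\mu}-\mu)\,\E[qS]=\E[q(b-\mu S)]>\E[W(S)]=0.\qedhere
\end{equation*}
\end{proof}

\subsection{Comparison with the Original Proof}

The limit \eqref{eqn: limit} and the bound $\widetilde{\mu}>b/T$ are obtained as in \citet{liu2026}, in more compact notation. The idea of comparing the weight $T/\tau$ with $1$ is also theirs. They apply it to expectations, through a lemma on ratios, to obtain $\widetilde{\mu}>b/\E[S]$.

The bulk of their proof comes after this point. Starting from the inverse Gaussian density, they express $\Prob(\tau>T)$ and $\E[\tau\mathbbm{1}_{\tau\le T}]$ through the complementary error function $\Erfc$, and reduce the theorem to
\begin{equation}\label{eqn: erfc}
(T\mu+b)e^{2b\mu}\Erfc\Big(\frac{T\mu+b}{\sqrt{2T}}\Big)-(T\mu-b)\Erfc\Big(\frac{T\mu-b}{\sqrt{2T}}\Big)>0.
\end{equation}
They deduce \eqref{eqn: erfc} from the monotonicity of $xe^{x^2}\Erfc(x)$, which in turn rests on a cited lower bound for Mills' ratio.

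Our proof dispenses with the density, the two integrals, both lemmas and the Mills' ratio bound. It also shows what \eqref{eqn: erfc} means. By their Eqs.~(11) and (20), its left-hand side equals $2(b-\mu\E[S])$, which is $2\,\E[b-X(S)]$ by Theorem~\ref{thm: wald}. The inequality thus records the fact that a path not yet absorbed at time $T$ lies below the boundary.

\section{Conclusion}

We have derived the inconsistency theorem of \citet{liu2026}, with strict inequalities and for every real drift, from the pathwise bound \eqref{eqn: key} and Wald's identities. The proof also locates the bias. For $\mu>b/T$, the TADA score agrees with the mean-zero variable $W(S)$ on trials that end by time $T$. On slower trials it departs from $W(S)$ in two ways: it puts the boundary $b$ in place of the lower position $X(T)$, and it shrinks the resulting negative residual by the factor $T/\tau$. Both changes push the estimate upward. Like the original theorem, our result concerns a single boundary, and it does not cover the two-boundary models that \citet{liu2026} study by simulation.

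\begin{thebibliography}{10}

\bibitem[Karatzas and Shreve(1991)]{karatzas1991}
Karatzas, I., Shreve, S.E., 1991. Brownian Motion and Stochastic Calculus, 2nd ed. Springer.

\bibitem[Krajbich et~al.(2010)]{krajbich2010}
Krajbich, I., Armel, C., Rangel, A., 2010. Visual fixations and the computation and comparison of value in simple choice. Nature Neuroscience 13, 1292--1298.

\bibitem[Liu et~al.(2025)]{liu2025}
Liu, S., Fengler, A., Frank, M.J., Harrison, M.T., 2025. Efficient inference in first passage time models. arXiv:2503.18381.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, S., Fengler, A., Frank, M.J., Harrison, M.T., 2026. Time-averaged drift approximations are inconsistent for inference in drift diffusion models. Journal of Mathematical Psychology 130, 103004. arXiv:2512.10250.

\bibitem[Lombardi and Hare(2021)]{lombardi2021}
Lombardi, G., Hare, T., 2021. Piecewise constant averaging methods allow for fast and accurate hierarchical Bayesian estimation of drift diffusion models with time-varying evidence accumulation rates. PsyArXiv, doi:10.31234/osf.io/5azyx.

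\bibitem[Navarro and Fuss(2009)]{navarro2009}
Navarro, D.J., Fuss, I.G., 2009. Fast and accurate calculations for first-passage times in Wiener diffusion models. Journal of Mathematical Psychology 53, 222--230.

\bibitem[Ratcliff(1978)]{ratcliff1978}
Ratcliff, R., 1978. A theory of memory retrieval. Psychological Review 85, 59--108.

\bibitem[Ratcliff and McKoon(2008)]{ratcliff2008}
Ratcliff, R., McKoon, G., 2008. The diffusion decision model: theory and data for two-choice decision tasks. Neural Computation 20, 873--922.

\bibitem[Srivastava et~al.(2017)]{srivastava2017}
Srivastava, V., Feng, S.F., Cohen, J.D., Leonard, N.E., Shenhav, A., 2017. A martingale analysis of first passage times of time-dependent Wiener diffusion models. Journal of Mathematical Psychology 77, 94--110. arXiv:1508.03373.

\bibitem[Wald(1944)]{wald1944}
Wald, A., 1944. On cumulative sums of random variables. Annals of Mathematical Statistics 15, 283--296.

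\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm: wald}}\label{sec: appendix}

The following is the usual discretization argument for optional stopping.

\begin{proof}[Proof of Theorem \ref{thm: wald}]
Let $(\mathcal{F}_t)$ be the filtration of $W$, and let $M(t)$ denote either $W(t)$ or $e^{\lambda W(t)-\lambda^2t/2}$. Since $W$ has independent Gaussian increments, $\E[M(T)^2]<\infty$ and $M(t)=\E[M(T)\mid\mathcal{F}_t]$ for $t\le T$.

Let $S^{(k)}$ be $S$ rounded up to a multiple of $T/k$. For each such multiple $t\le T$, the event $\{S^{(k)}=t\}$ belongs to $\mathcal{F}_t$. Summing over these finitely many events gives
\begin{equation*}
\E[M(S^{(k)})]=\E[M(T)]=M(0),\qquad \E[M(S^{(k)})^2]\le\E[M(T)^2],
\end{equation*}
where the second relation uses the conditional Jensen inequality. By continuity, $M(S^{(k)})\to M(S)$ almost surely. The sequence is bounded in $L^2$, so it also converges in $L^1$, and $\E[M(S)]=M(0)$.
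\end{proof}

\end{document}
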